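# Reflection by a saturated random laser

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigorous theory is given for a disordered amplifying slab on both sides of the laser threshold, including gain saturation and spontaneous emission. The model has a fixed number of layers with $N$ modes each, isotropic scattering without reciprocity, instantaneous frequency-independent gain, background absorption, and classical noise of fixed positive strength. For $N\to\infty$ and frozen disorder, every initial field of bounded power per mode is shown to relax to Gaussian light governed by nonlinear radiative transfer. The relaxation time is independent of $N$, and the result is uniform over all later times. The albedo at the incident frequency has a nonrandom finite limit. As noise and illumination tend to zero, it scales as the inverse distance to threshold from below and as the inverse square from above. In the latter regime the laser is chaotic.

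---

Powders and turbid dyes can be made to lase without mirrors [1]. Letokhov [2] predicted this by treating light as a diffusing intensity: the laser switches on when amplification outweighs escape, and saturation then holds the gain at its threshold value. Waves in a frozen medium keep their phase, however, and it is not evident that this description survives. A sensitive test is the albedo $a$, the reflected power per unit incident power. Beenakker, Paasschens, and Brouwer [3] computed its distribution for a linear amplifier with $N$ modes. For a semi-infinite slab they found an infinite mean and a most probable value that grows linearly with $N$, hence with the illuminated area ("superreflection"). That state is unstable, and they left open how it relaxes under spontaneous emission. Here we determine, in a layered model, the state that replaces it and the albedo of that state.

The linear theory has since been developed in detail [4], but several pictures of the saturated state coexist. Transport equations with gain [2,5] neglect interference. Theories of mode competition [6] assume a stationary set of lasing modes, an assumption that simulations show can fail [7]. Hamiltonian models of coupled modes predict a glass with many metastable states [8]. To decide between such pictures one has to control the nonlinear wave equation for arbitrarily long times, and for fields that have adapted themselves to the disorder.

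We find that in the model defined below the transport equation is exact for $N\to\infty$, and that there is a single macroscopic state. Let $\Delta$ be the relative excess of the small-signal gain over threshold. Let $\eta\lesssim1$ be the sum of the noise and incident powers per mode, in units of the saturation power. The albedo at the incident frequency satisfies

$$
\frac1a\asymp\begin{cases}|\Delta|+\sqrt\eta,&\Delta\le0,\\[2pt] \Delta^2+\eta/(\Delta+\sqrt\eta),&\Delta\ge0,\end{cases}\tag{1}
$$

where $\asymp$ means equality up to bounded factors. So superreflection is absent after relaxation, even if $\eta$ is sent to zero after the limit $N\to\infty$. The albedo has a maximum of order $\eta^{-2/3}$ at $\Delta\asymp\eta^{1/3}$. For $\Delta\gg\eta^{1/3}$ the field has a positive Lyapunov exponent.

The closest earlier theory comes from outside optics. It is the dynamical mean-field theory of random neural networks [9], from which we take the form of the covariance recursion and of the Lyapunov exponent. That noise should melt a frozen state when the couplings are asymmetric was argued in Ref. [10]. The rigorous mean-field limits of Ref. [11] hold on fixed time intervals, for initial states independent of the disorder. Our main step, Lemma 4, removes both restrictions in the present model. It extends to trajectories the idea of counting stable equilibria by a first moment [12].

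We consider a slab of $n$ layers, bounded by $n+1$ interfaces of reflectance $R\in(0,1)$. Layer $j$ carries a right-moving and a left-moving wave, which gives $K=2n$ *links* $\alpha=(j,\pm)$. The field $\psi^\alpha(x)\in\mathbb C$ depends on a transverse *site* $x=1,\dots,N$. In one time step the wave is amplified, split at an interface, and mixed by the disorder:

$$
\psi^\alpha_{t+1}=U_\alpha\Phi^\alpha(\psi_t)+\xi^\alpha_{t+1},\qquad 
\Phi^\alpha(z)=\sum_\beta B_{\alpha\beta}F(z^\beta)+\sqrt P\,f^\alpha .\tag{2}
$$

The map $\Phi:\mathbb C^K\to\mathbb C^K$ acts site by site. The nonzero entries of $B$ are $B_{(j\pm1,\pm),(j,\pm)}=\sqrt{1-R}$ and $B_{(j,\mp),(j,\pm)}=i\sqrt R$. A plane wave of power $P\ge0$ per mode is incident from the left, so $f^{(1,+)}=\sqrt{1-R}$ and the other $f^\alpha$ vanish. Spontaneous emission is represented by independent circular complex Gaussians $\xi^\alpha_t(x)$ of variance $\epsilon>0$.

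As in Ref. [3], scattering is isotropic: the $U_\alpha$ are Haar distributed in $U(N)$ and constant in time. The incident frequency is absorbed in their phases. Unlike Ref. [3], we take all $K$ matrices independent, so reciprocity is broken. We write $U=\oplus_\alpha U_\alpha$.

The amplifier saturates locally,

$$
F(z)=g(|z|^2)z,\qquad g(s)=\kappa+\frac p{1+s},\qquad 0<\kappa<1,\quad 0<p<8\kappa .\tag{3}
$$

Here $p$ is the pump, and $1-\kappa$ is a background absorption that may be arbitrarily weak. The small-signal intensity gain is $G_0=(\kappa+p)^2$. The singular values of the derivative $DF$ lie in $[\kappa-p/8,\kappa+p]$, and $D^2F$ is bounded. The matrix $B$ is an invertible contraction, and $S_{\alpha\beta}=|B_{\alpha\beta}|^2$ is irreducible. Denoting the spectral radius by $\rho$, we put

$$\Delta=G_0\rho(S)-1 .$$

We use the normalized product $\langle u,u'\rangle=N^{-1}\sum_x\bar u(x)u'(x)$ on each link, and $\|\psi\|^2=\sum_\alpha\|\psi^\alpha\|^2$. Constants $c,C>0$ are independent of $N$. Unless stated otherwise, $\mathbb E$ is an average at fixed $U$. Since $|F(z)|\le\kappa|z|+p/2$,

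$$
\mathbb E\|\psi_t\|^2\le C(1+\kappa^{2t}\|\psi_0\|^2).\tag{4}
$$

The Markov chain (2) has a positive continuous transition density. Together with (4), this gives a unique stationary law $\pi$ and the ergodic theorem from every initial state [13]. The reflected wave and the albedo at the incident frequency are

$$
o_t=i\sqrt{RP}+\sqrt{1-R}\,F(\psi_t^{(1,-)}),\qquad a_N=\frac1P\Big\|\lim_{T\to\infty}\frac1T\sum_{t\le T}o_t\Big\|^2 .
$$

To write down the transport equations, let $Z$ be a standard complex Gaussian. Expand $F(\sqrt I\,Z)=\sqrt I\sum_{k\ge0}b_kh_k(Z)$ in the orthonormal complex Hermite polynomials $h_k$, of degree $k+1$ in $Z$ and $k$ in $\bar Z$. The $b_k$ are real. There are three effective gains:

$$
\begin{aligned}
G_1(I)&=\big(\mathbb E\,|Z|^2g(I|Z|^2)\big)^2=b_0^2,\\
G_2(I)&=\mathbb E\,|Z|^2g(I|Z|^2)^2=\textstyle\sum_kb_k^2,\\
G_3(I)&=\tfrac12\mathbb E\,\|DF(\sqrt I\,Z)\|_{\rm HS}^2=\textstyle\sum_k(2k+1)b_k^2 .
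\end{aligned}\tag{5}
$$

For jointly circular Gaussians $X,X'$ of variance $I$ and covariance $\mathbb E\bar XX'=c$,

$$
\mathcal C(c,I):=\mathbb E\,\overline{F(X)}F(X')=c\sum_kb_k^2\,|c/I|^{2k}.\tag{6}
$$

The total intensity $I\in\mathbb R_+^K$ and its coherent part $q$ are defined by

$$
I=S\,G_2(I)I+\epsilon\mathbf 1+P|f|^2,\qquad q=S\,\mathcal C(q,I)+P|f|^2,\qquad 0\le q\le I .\tag{7}
$$

Functions and inequalities are understood link by link, and the gains are regarded as diagonal matrices. Without saturation and noise, (7) is the discrete form of the radiative transfer equation of Ref. [3], with $R$ the layer thickness in mean free paths. Its threshold is $\Delta=0$.

Let $\hat\mu[w_1,\dots,w_k]$ be the empirical law over $x$ of $(w_1(x),\dots,w_k(x))$, and let $W_2$ be the quadratic Wasserstein distance. For $v\in\mathbb R_+^K$, let $\mathcal N_v$ be the law of a vector $Z_v\in\mathbb C^K$ with independent circular Gaussian components of variances $v^\alpha$. "Almost surely" refers to the sequence of disorder realizations $U=U^{(N)}$.

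**Theorem 1.** *Fix $n,R,\kappa,p$ as above, $\epsilon>0$, and $P\ge0$. Equation (7) has a unique solution. Let $Y\sim\mathcal N_q$ and $Z_1,Z_2,\ldots\sim\mathcal N_{I-q}$ be independent. Almost surely, for all $k$, $M$ and $\delta>0$ there are $t_0$ and $N_0$ such that*

$$
\mathbb E\,W_2\big(\hat\mu[\psi_{t+1},\dots,\psi_{t+k}],\ {\rm law}(Y+Z_1,\dots,Y+Z_k)\big)\le\delta\tag{8}
$$

*for all $N\ge N_0$, all $t\ge t_0$, and all initial states with $\|\psi_0\|\le M$, as well as for $\psi_0\sim\pi$. If $P>0$, then almost surely*

$$
\lim_{N\to\infty}a_N=a:=R+(1-R)\,\mathcal C(q^{(1,-)},I^{(1,-)})/P .\tag{9}
$$

The initial state may depend on $U$ in any way. For $P=0$ one has $q=0$, so the free-running laser retains no frozen amplitude.

**Theorem 2.** *For $\epsilon,P\in(0,1]$ and $\eta=\epsilon+P$, the albedo (9) satisfies (1). The constants depend only on $n,R,\kappa$ and on a compact subinterval of $(0,8\kappa)$ containing $p$.*

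Let $J_{ts}=U\,D\Phi(\psi_{t-1})\cdots U\,D\Phi(\psi_s)$, with $J_{tt}=1$. In the stationary state the top Lyapunov exponent $\Lambda_N=\lim_{t\to\infty}t^{-1}\ln\|J_{t0}\|$ exists and depends only on $U$ [14].

**Theorem 3.** *Under the assumptions of Theorem 1, almost surely*

$$
\liminf_{N\to\infty}\Lambda_N\ge\tfrac12\ln\rho\big(SG_3(I)\big).\tag{10}
$$

*If $\epsilon,P\le1$ and $\Delta\ge C\eta^{1/3}$, the right-hand side is at least $c\Delta^2$, with constants as in Theorem 2.*

The mechanism behind Theorems 2 and 3 is the ordering $G_1<G_2<G_3$ caused by saturation. Above threshold and for $\eta\to0$, Eq. (7) clamps $G_2$ at threshold. A weak coherent probe sees $G_1$, and hence a stable medium. The distance between neighbouring trajectories sees $G_3$, and grows.

We begin the proofs with two properties of a typical $U$. Regard $\mathbb C^{KN}$ as a real Euclidean space, with adjoint $^*$. Call a real-linear operator $D$ *local* if $(D\psi)(x)=D(x)\psi(x)$. In terms of the $2\times2$ blocks of $D(x)$, define the $K\times K$ matrix

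$$[D]_{\alpha\beta}=\frac1{2N}\sum_x\|D_{\alpha\beta}(x)\|^2_{\rm HS}.$$

For local $X$, let $\mathcal E(X)$ be the Haar average of $UXU^*$. It multiplies each link by a complex number, which is a linear function of $N^{-1}\sum_xX(x)$.

**Lemma 1.** *For local $D_j,D_j'$ put $J=UD_k\cdots UD_1$ and $J'=UD'_l\cdots UD_1'$. Let $V_0=1$ and $V_j=\mathcal E(D_jV_{j-1}D_j'^*)$. Almost surely, for all $k,l\ge0$ and $M$,*

$$N^{-1}\sum_x\big|(JJ'^*)_{xx}-\delta_{kl}V_k\big|\to0$$

*uniformly over all local operators of norm at most $M$. If $D_j=D_j'$ for all $j$, then $V_k$ multiplies link $\alpha$ by $([D_k]\cdots[D_1]\mathbf 1)^\alpha$.*

*Proof.* First let the local operators be deterministic. We use sequential conditioning, as in Ref. [15]. An entry of $(JJ'^*)_{xx}$ is the real inner product of $J^*e$ and $J'^*e'$, where $e,e'$ are Euclidean unit vectors supported at $x$. Build these vectors in steps, $y_0=e$ and $y_{j+1}=D_{k-j}^*U^*y_j$, and likewise $y_j'$.

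We claim that one may use a new independent copy of $U$ at each step (the same for $y_j$ and $y_j'$), with errors $o(1)$ in probability, uniformly in $x$ and the local operators. Suppose this holds for the steps that produce $y_j,y_j'$. These are then bounded images of freshly rotated vectors. Their link components are therefore asymptotically orthogonal to those of all $y_i,y_i'$ with $i<j$. Given its action on the earlier vectors, $U_\alpha^*$ is a uniformly distributed isometry between two subspaces of bounded codimension. It thus acts on $y_j,y_j'$ as a new Haar matrix up to $o(1)$, which proves the claim.

With independent copies the mean of $JJ'^*$ is $V_k$ if $k=l$. It is zero otherwise, because the last copy then occurs only once.

For a bounded local $A$, the function $N^{-1}{\rm tr}\,A(JJ'^*-\delta_{kl}V_k)$ of $U$ therefore has mean $o(1)$. It is $CN^{-1/2}$-Lipschitz in Hilbert–Schmidt norm. An $L$-Lipschitz function of independent Haar unitaries deviates from its mean by $\delta$ with probability at most $2e^{-cN\delta^2/L^2}$ [16], which here is $2e^{-c\delta^2N^2}$. The function is also Lipschitz in $(A,D_j,D_j')$ in operator norm, and these operators have a $\delta$-net of size $e^{C_\delta N}$. A union bound and the Borel–Cantelli lemma give uniform convergence to zero. Taking the supremum over $A$ proves the limit. The last assertion follows from the definition of $\mathcal E$. ∎

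The second property limits how far from Gaussian a large set of approximate orbits can be. Put $\Phi_v(z)=\mathbb E\,\Phi(z+Z_v)$. A *circuit* is a finite set of nodes $i$. Each node has a predecessor $i^-$, a width $\sigma_i>0$, and a map $\Psi_i$ that is either zero or some $\Phi_v$. For fields $w=(w_i)$ define

$$
\nu(w)=\prod_i\varphi_{\sigma_i}\big(w_i-U\Psi_i(w_{i^-})\big),\qquad \varphi_\sigma(u)=(\pi\sigma^2)^{-KN}e^{-N\|u\|^2/\sigma^2},
$$

$$
Q^\alpha_{ij}(w)=\langle\Psi_i^\alpha(w_{i^-}),\Psi_j^\alpha(w_{j^-})\rangle+\sigma_i^2\delta_{ij}.
$$

Let $\mathcal N_Q$ be the centered circular Gaussian law with independent links and covariances $\mathbb E\bar X_i^\alpha X_j^\alpha=Q_{ij}^\alpha$. Relative entropy is given by

$$H(\mu|\mu')=\sup_{\phi\in C_c}\Big(\int\phi\,d\mu-\ln\int e^\phi d\mu'\Big).$$

It is jointly weakly lower semicontinuous and decreases on passing to marginals [17].

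**Lemma 2.** *Almost surely the following holds for every circuit and every subsequence of $N$. Let $w$ be random with a probability density $\tilde\nu$, which may depend on $U$. Suppose that, with probability tending to one, the $\|w_i\|$ stay bounded and $\tilde\nu(w)\le e^{hN}\nu(w)$. Suppose also that $\hat\mu[w]\to\mu$ weakly and $Q(w)\to Q$, in probability and with nonrandom limits. Then $H(\mu|\mathcal N_Q)\le h$.*

*Proof.* We first show that, uniformly for $\|w_i\|\le M$,

$$
\mathbb E_U\,\nu(w)\le e^{o(N)}\prod_x\mathcal N_{Q(w)}(w(x)),\tag{11}
$$

where $\mathcal N_Q$ is identified with its density. Both sides factor over links. For one link, write the matrix with columns $\Psi_i^\alpha(w_{i^-})$ as $VA$, with $V^\dagger V=N\cdot1$ and $A$ square and bounded. A standard complex Gaussian matrix of the same shape as $V$ has a polar decomposition $V'\Gamma$, in which $V'$ is distributed as $U_\alpha V$ and is independent of $\Gamma$. Replacing $U_\alpha VA$ by $V'\Gamma A$ in $\nu$ and averaging gives exactly the product in (11). The event $\|\Gamma-1\|\le N^{-1/4}$ has probability tending to one. On it, replacing $\Gamma$ by $1$ changes the exponent by $O(N^{3/4})$. This proves (11).

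For $\phi\in C_c$ consider

$$
\mathcal Z=\int_{\|w_i\|\le M}\exp\Big(\sum_x\phi(w(x))-N\ln\!\int e^\phi d\mathcal N_{Q(w)}\Big)\nu(w)\,dw .
$$

The matrices $Q(w)$ lie in a fixed compact set of positive definite matrices. Cut this set into $N^{O(1)}$ cells of diameter $1/N$. After inserting (11), freezing $Q$ in a cell changes the exponent by $O(1)$, and the frozen integral is at most one. Hence $\mathbb E_U\mathcal Z\le e^{o(N)}$, and almost surely $\limsup N^{-1}\ln\mathcal Z\le0$.

This holds simultaneously for all integers $M$ and a countable dense set of circuits and functions $\phi$. It extends to all of them, because $N^{-1}\ln\mathcal Z$ is equicontinuous in $\phi$, the widths, and the variances $v$.

The hypotheses, on the other hand, give

$$\liminf N^{-1}\ln\mathcal Z\ge\int\phi\,d\mu-\ln\int e^\phi d\mathcal N_Q-h .$$

Now take the supremum over $\phi$. ∎

From here on $U$ is a fixed sequence with these two properties. For a given initial state we split the field into its mean over the noise and a fluctuation, and put

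$$m_t=\mathbb E\psi_t,\qquad v_t^\alpha=\mathbb E\|\psi_t^\alpha-m_t^\alpha\|^2 .$$

For $t\ge1$ and $\|\psi_0\|\le M$ we have $\|m_t\|\le C$ and $\epsilon\le v_t^\alpha\le C$, uniformly in $t$.

**Lemma 3.** *Fix $T$ and $M$. Uniformly for $\|\psi_0\|\le M$, the site average of the squared $W_2$ distance between the law of $(\psi_t(x)-m_t(x))_{1\le t\le T}$ and $\mathcal N_{v_1}\otimes\cdots\otimes\mathcal N_{v_T}$ tends to zero.*

*Proof.* We use Stein's method, in the manner of Ref. [18]. Call the vector in the statement $X$. Since $\partial\psi_t/\partial\xi_s=J_{ts}$, it is a Lipschitz function of the noise, and hence sub-Gaussian uniformly in $x$ and $N$. Let $\xi^\lambda=\lambda\xi+\sqrt{1-\lambda^2}\,\xi'$, with $\xi'$ an independent copy of $\xi$. Gaussian integration by parts gives

$$
\mathbb E[X\phi(X)]=\mathbb E[\tau\nabla\phi(X)],\qquad 
\tau_{tt'}=\frac\epsilon2\int_0^1\sum_{1\le s\le\min(t,t')}\big(J_{ts}(\xi^\lambda)J_{t's}(\xi)^*\big)_{xx}\,d\lambda .
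$$

By Lemma 1, $\tau$ is close in site average to a matrix $\bar\tau$ that does not depend on $x$, is diagonal in time, and multiplies each link by a scalar. For each $\lambda$ these scalars are polynomials in site averages of bounded Lipschitz functions of the fields. By the Gaussian Poincaré inequality their variances are $O(1/N)$.

Hence $\mathbb E|\tau-\Sigma|\to0$ at all but $o(N)$ sites, where $\Sigma=\mathbb E\bar\tau$. Linear $\phi$ show that $\mathbb E\tau$ is the covariance matrix of $X$, which is symmetric. So, up to $o(1)$, the scalars in $\Sigma$ are real, and $\Sigma$ is the covariance of $\mathcal N_{v_1}\otimes\cdots\otimes\mathcal N_{v_T}$.

At these sites the characteristic function $\chi$ of $X$ satisfies $\nabla\chi(k)=-\Sigma k\,\chi(k)+o(1)|k|$. Integration along rays gives weak convergence. The sub-Gaussian bound improves it to convergence in $W_2$, and also controls the exceptional sites. ∎

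Lemma 3 and the unitarity of $U_\alpha$ give closed equations for fixed $t\ge1$:

$$
m_{t+1}=U\Phi_{v_t}(m_t)+o(1),\qquad 
v^\alpha_{t+1}=\epsilon+\frac1N\sum_x{\rm Var}\,\Phi^\alpha\big(m_t(x)+Z_{v_t}\big)+o(1).\tag{12}
$$

The orthogonal projection of $\Phi(m+Z_v)$ onto linear functions of $Z_v$ is $D\Phi_v(m)Z_v$. By Bessel's inequality,

$$
v_{t+1}\ge\epsilon\mathbf 1+[D\Phi_{v_t}(m_t)]\,v_t+o(1).\tag{13}
$$

Since $v_t$ is bounded, (13) forces the mean field to be stable against random perturbations. The next lemma shows that a trajectory with this stability and an infinite past has to be Gaussian, however it was correlated with $U$.

A *mean trajectory*, along a subsequence of $N$, consists of fields $m_t$ for $t\in\mathbb Z$, each defined for large $N$, and of $N$-independent $v_t\in[\epsilon,C]^K$ and matrices $L_t$, such that

$$
\begin{gathered}
\limsup_N\|m_t\|\le C,\qquad \|m_{t+1}-U\Phi_{v_t}(m_t)\|\to0,\\
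[D\Phi_{v_t}(m_t)]\to L_t,\qquad L_tv_t\le v_{t+1}-\epsilon\mathbf 1 .
\end{gathered}\tag{14}
$$

**Lemma 4.** *Let $m,m'$ be two mean trajectories. Suppose that their joint empirical laws converge weakly, on every finite time window, to the marginals of a law $\mu$. Suppose that all their inner products within each link converge, and let $\mathcal N$ be the centered circular Gaussian law with independent links that has these limits as covariances. Then $\mu=\mathcal N$, and the empirical laws converge in $W_2$.*

*Proof.* Every construction below is made for both trajectories, with independent auxiliary noise, and we suppress the primes. By (14) there is $\theta\in(0,1)$ with $L_tv_t\le\theta^4v_{t+1}$. The $L_t$ have nonnegative entries, so

$$
L_{t-1}\cdots L_s\mathbf 1\le C\theta^{4(t-s)}\mathbf 1 .\tag{15}
$$

*A tube around the trajectory.* Fix times $s<T$ and $\sigma\in(0,1]$, and put $\sigma_t=\sigma\theta^{t-s}$. With independent standard Gaussian fields $\chi_t$, define for $s\le t\le T$

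$$
w_t=m_t+\zeta_t,\qquad\zeta_s=\sigma_s\chi_s,\qquad\zeta_{t+1}=U\,D\Phi_{v_t}(m_t)\,\zeta_t+\sigma_{t+1}\chi_{t+1}.
$$

The change of variables is triangular, so $w$ has density $\tilde\nu(w)=\prod_t\varphi_{\sigma_t}(\sigma_t\chi_t)$.

Each $\zeta_t(x)$ is Gaussian, with variance bounded in $x$ and $N$. By Lemma 1 and (15), at all but $o(N)$ sites this variance is at most $C\sum_{r=s}^t\sigma_r^2\theta^{4(t-r)}\le C\sigma_t^2$. Write

$$w_{t+1}-U\Phi_{v_t}(w_t)=\sigma_{t+1}\chi_{t+1}+e_{t+1}.$$

By (14) and Taylor's formula, $\|e_{t+1}\|^2\le o(1)+CN^{-1}\sum_x|\zeta_t(x)|^4$. The norms of $\chi_t,\zeta_t,e_{t+1}$ are $O(N^{-1/2})$-Lipschitz in $\chi$, so they concentrate. With probability tending to one,

$$\|\chi_t\|\le C,\qquad\|\zeta_t\|\le C\sigma_t,\qquad\|e_{t+1}\|\le C\sigma_t^2,$$

with $C$ independent of $s,t,T,\sigma$.

Take the circuit with nodes $s,\dots,T$ and widths $\sigma_t$, in which each node $t>s$ has predecessor $t-1$ and map $\Phi_{v_{t-1}}$. Such a node contributes at most $e^{CN\sigma_t}$ to $\tilde\nu/\nu$. Together these nodes contribute at most $e^{CN\sigma}$. We shall make two different choices at the first node $s$.

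With either choice, $\hat\mu[w]$ and $Q(w)$ concentrate by the Poincaré inequality. They therefore have nonrandom limits along a further subsequence, and Lemma 2 applies. On a fixed window $[-T,T]$ the widths vanish as $s\to-\infty$. By (14) and unitarity, the two laws compared in Lemma 2 then tend to the marginals $\mu_T$ and $\mathcal N_T$ of $\mu$ and $\mathcal N$ on that window. Consequently,

$$
H(\mu_T|\mathcal N_T)\le h+C\sigma\tag{16}
$$

whenever the first node can be made to contribute at most $e^{hN}$ for arbitrarily negative $s$.

*Finite entropy.* Take $\sigma=1$ and $\Psi_s=0$. The first node contributes at most $e^{N\|w_s\|^2}\le e^{CN}$. The bound (16) is then uniform in $T$. Hence $H(\mu|\mathcal N)<\infty$, and $\mu$ is absolutely continuous with respect to $\mathcal N$.

*Recurrence.* Let $X_t$ be the coordinate functions. By a diagonal argument, choose $t_j\to-\infty$ so that the following limits exist for every $r\in\mathbb Z$:

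$$
X_{t_j+r}\rightharpoonup Y_r\ \text{ in }L^2(\mathcal N),\qquad \int|X^\alpha_{t_j+r}-Y^\alpha_r|^2d\mathcal N\to\omega_r^\alpha,
$$

$$
v_{t_j+r}\to\bar v_r,\qquad L_{t_j+r}\to\bar L_r .
$$

The $\omega_r$ are bounded uniformly in $r$. Write ${\rm Lim}$ for the successive limits $N\to\infty$, $i\to\infty$, $j\to\infty$. By the definition of $\mathcal N$,

$$
{\rm Lim}\,\|m^\alpha_{t_i+r}-m^\alpha_{t_j+r}\|^2=2\omega_r^\alpha .\tag{17}
$$

Under $\mathcal N$, the Gaussian vector $X_{t_j+r}-Y_r$ converges in law to $Z_{\omega_r}$ and becomes independent of any finite set of coordinates. Functions of finitely many coordinates are dense in $L^1(\mathcal N)$, and $\mu\ll\mathcal N$. So the same convergence holds under $\mu$, with asymptotic independence from any fixed random variable. (This is Rényi's mixing property [19].) Applied twice, it shows that under $\mu$

$$(X_{t_i+r},X_{t_j+r})\Rightarrow(Y_r+Z,\,Y_r+Z'),$$

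where $Z,Z'\sim\mathcal N_{\omega_r}$ and $Y_r$ are independent. In particular, with $\Psi=\Phi_{\bar v_r}$,

$$(\bar L_r)_{\alpha\beta}=\tfrac12\mathbb E\|D_\beta\Psi^\alpha(Y_r+Z)\|^2_{\rm HS}.$$

The function $G_0|z-z'|^2-|\Psi^\alpha(z)-\Psi^\alpha(z')|^2$ is continuous and nonnegative. By (14) and (17), its site average at $(m_{t_i+r},m_{t_j+r})$ has ${\rm Lim}$ equal to $2G_0\sum_\beta\omega_r^\beta-2\omega^\alpha_{r+1}$. By Fatou's lemma this is at least its expectation at $(Y_r+Z,Y_r+Z')$. The terms containing $G_0$ cancel, which leaves

$$
2\omega^\alpha_{r+1}\le\mathbb E|\Psi^\alpha(Y_r+Z)-\Psi^\alpha(Y_r+Z')|^2\le2(\bar L_r\omega_r)^\alpha .
$$

The last step is the Gaussian Poincaré inequality at fixed $Y_r$. Iterating from $r=-k$ and using (15) gives $\omega_0\le C\theta^{4k}\mathbf 1$ for every $k$. Thus $\omega_0=0$, and $X_{t_j}$ converges in $L^2(\mathcal N)$. Equivalently, $\lim_N\|m_{t_i}-m_{t_j}\|\to0$ as $i,j\to\infty$.

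*Closing the tube.* Given $\sigma$ and $T$, choose $j$ so that $t_j<-T$ and $\lim_N\|m_{t_i}-m_{t_j}\|<\sigma^2$ for all $i>j$. Take $s=t_i$, with $i$ so large that $\sigma_{t_j-1}\le\sigma^2$. Give the first node the predecessor $t_j-1$ and the map $\Phi_{v_{t_j-1}}$. Then

$$w_s-U\Phi_{v_{t_j-1}}(w_{t_j-1})=\sigma\chi_s+e_s,\qquad \|e_s\|\le C\sigma^2 .$$

The first node now contributes at most $e^{CN\sigma}$, and (16) gives $H(\mu_T|\mathcal N_T)\le C\sigma$. Since $\sigma$ and $T$ are arbitrary, $\mu=\mathcal N$. The empirical second moments converge to those of $\mathcal N$ by definition, so the convergence holds in $W_2$. ∎

With the statistics identified, the relaxation problem reduces to $K$ dimensions.

*Proof of Theorem 1.* We first solve (7). Let $\mathcal T(I)$ be the right-hand side of its first equation. This map is continuous and monotone, because $|F(z)|$ increases with $|z|$. Its iterates from $0$ are bounded, because $\kappa<1$ and the row sums of $S$ are at most one. They converge to a fixed point $I\ge\epsilon\mathbf 1$. Since $G_2$ is decreasing,

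$$
\mathcal T(\lambda I)\le\lambda I-(\lambda-1)\epsilon\mathbf 1\ \ (\lambda>1),\qquad 
\mathcal T(\lambda I)\ge\lambda I+(1-\lambda)\epsilon\mathbf 1\ \ (\lambda<1).
$$

Let $I_{t+1}=\mathcal T(I_t)$ be a bounded orbit indexed by $\mathbb Z$. Taking for $\lambda$ the supremum or infimum of $I_t^\alpha/I^\alpha$ over $t$ and $\alpha$ shows that $I_t\equiv I$. In particular the fixed point is unique.

The right-hand side of the second equation is monotone and maps $[0,I]$ into $[0,I-\epsilon\mathbf 1]$. It therefore has a fixed point $q$. Define the diagonal matrix

$$A=\frac{\mathcal C(I,I)-\mathcal C(q,I)}{I-q}=\sum_kb_k^2\sum_{j=0}^{2k}(q/I)^j .$$

Telescoping the monomials in (6), and subtracting the two equations (7), we get

$$
|\mathcal C(c,I)-\mathcal C(q,I)|\le A|c-q|\ \text{ for }|c|\le I,\qquad SA(I-q)=I-q-\epsilon\mathbf 1 .\tag{18}
$$

Hence $\rho(SA)<1$. The only complex sequence on $\mathbb Z$ with $|c_t|\le I$ and

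$$c_{t+1}=S\,\mathcal C(c_t,I)+P|f|^2\tag{19}$$

is therefore $c_t\equiv q$. In particular $q$ is unique.

Now let $m_t,m_t'$ be the mean fields arising from two initial states. We claim that

$$
\lim_{t\to\infty}\limsup_N\sup_{\|\psi_0\|,\|\psi_0'\|\le M}\Big\{W_2\big(\hat\mu[m_t,\dots,m_{t+k},m_t'],{\rm law}(Y,\dots,Y)\big)+|v_t-(I-q)|\Big\}=0 .\tag{20}
$$

Suppose not. Then there are times $t_j\to\infty$, sizes $N_j\to\infty$, and initial states for which the bracket stays above some $\delta>0$. We may take $N_j$ so large that the errors in (12) and (13) are below $1/j$ up to time $2t_j$. Move the origin of time to $t_j$ and pass to a subsequence. This produces two mean trajectories that satisfy the hypotheses of Lemma 4, so their joint law is Gaussian with independent links.

Since $F$ is odd, cross terms between different links average to zero, as do those with the incident wave. By (12), the intensities $I_t^\alpha=\lim_N\|m_t^\alpha\|^2+v_t^\alpha$ then satisfy $I_{t+1}=\mathcal T(I_t)$. Hence $I_t\equiv I$ for both trajectories. By (12) again, $c_t^\alpha=\lim_N\langle m_t^\alpha,m'^\alpha_{t+r}\rangle$ satisfies (19) for every $r$, as do the products of each trajectory with itself. All these products therefore equal $q^\alpha$, and $v_t=I-q$. This contradicts the choice of $\delta$ and proves (20).

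Combine (20) with Lemma 3. For fixed $t$, site averages of Lipschitz functions of the fields concentrate by the Poincaré inequality, and so do the norms. This gives (8) at one sufficiently large time $t_0$, for all large $N$, uniformly over initial states of norm at most any prescribed $M'$.

For $t>t_0$, apply the Markov property at time $t-t_0$. By (4), the event $\|\psi_{t-t_0}\|>M'$ contributes at most $C/M'$ to (8), with $C$ independent of $t$ and $t_0$. Choosing $M'$ first and $t_0$ afterwards proves (8) for all $t\ge t_0$. The same argument applies to $\psi_0\sim\pi$.

Finally, for every $t$ we have $Pa_N=\mathbb E\langle o_t,o_t'\rangle$, where $o_t,o_t'$ come from two independent stationary copies with the same $U$. Truncate their initial states as above and use (20) and Lemma 3. At a uniformly random site, the pair $(\psi_t,\psi_t')$ then converges in $W_2$ to $(Y+Z_1,Y+Z_2)$. This gives (9). ∎

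We turn to the dependence of the albedo on the pump.

*Proof of Theorem 2.* In the stated range $I$ is bounded. Both $I$ and $q$ satisfy $y\ge\kappa^2Sy$. By irreducibility, their components are comparable to $I_*=\max_\alpha I^\alpha$ and $q_*=\max_\alpha q^\alpha$, respectively.

By (5), $G_2$ is the mean square of $g(Is)$ under the density $se^{-s}$, and $G_2-G_1$ is its variance. Since $g(0)-g(Is)=pIs/(1+Is)$,

$$
G_0-G_2\asymp I_*,\qquad G_2-G_1\asymp I_*^2,\qquad G_3-G_2\ge2(G_2-G_1).\tag{21}
$$

Let $\rho_i=\rho(SG_i)$, and let $\ell$ be a left Perron vector of $SG_2$, normalized to have components of order one. Multiply the first equation (7) by $\ell$. Together with (21) and the monotonicity of the spectral radius, this gives

$$
1-\rho_2\asymp\eta/I_*,\qquad 1+\Delta-\rho_2\asymp I_*,\qquad\rho_3-\rho_2\ge cI_*^2 .\tag{22}
$$

These relations also hold for $P=0$.

Multiplying the second equation (7) by $\ell$ gives

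$$
P\,\ell\cdot|f|^2=(1-\rho_2)\,\ell\cdot q+\ell\cdot S\big(G_2q-\mathcal C(q,I)\big).
$$

By (6), the last term lies between $0$ and $CI_*^2q_*$. If $q^\alpha\le I^\alpha/2$ in some link, it is at least $cI_*^2q_*$. Otherwise $A\ge G_2+\frac12(G_2-G_1)$ in every link, and the identity in (18), multiplied by $\ell$, gives $1-\rho_2\ge cI_*^2$. In both cases $P/q_*\asymp1-\rho_2+I_*^2$.

Since $\mathcal C(q,I)\asymp q$ and $q_*\ge(1-R)P$, Eq. (9) gives $a\asymp q_*/P$. Therefore

$$1/a\asymp\eta/I_*+I_*^2 .$$

For $\Delta\ge0$, Eq. (22) implies $I_*\asymp\Delta+\eta/I_*$, that is, $I_*\asymp\Delta+\sqrt\eta$. For $\Delta\le0$ it implies $\eta/I_*\asymp|\Delta|+I_*$, so that $I_*\le C\sqrt\eta$ and $\eta/I_*\asymp|\Delta|+\sqrt\eta$. Substitution yields (1). ∎

It remains to prove chaos. The tangent vector is itself correlated with $U$, and could in principle avoid the expanding directions. We show that the noise prevents this.

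*Proof of Theorem 3.* The second assertion follows from (22), which gives $\rho_3-1\ge cI_*^2-C\eta/I_*$ and $I_*\ge c\Delta$.

For (10), put $u_t=J_{t0}u_0$ and $D_t=D\Phi(\psi_t)$. The operators $D_t$ and their inverses are uniformly bounded, and $\pi(\|\psi\|>M)\le C/M^2$. By the Markov property, applied to blocks of length $T$, it suffices to show for every $M$ that

$$
\liminf_{T\to\infty}\liminf_{N\to\infty}\inf_{\|\psi_0\|\le M,\ \|u_0\|=1}T^{-1}\,\mathbb E\ln\|u_T\|\ge\tfrac12\ln\rho_3 .\tag{23}
$$

For fixed Euclidean unit vectors, $|e^\dagger U_\alpha e'|$ exceeds $1/4$ with probability $(15/16)^{N-1}$. A union bound over supports and $1/4$-nets then shows the following for small fixed $\delta$. Almost surely, for large $N$, every submatrix of $U_\alpha$ with at most $\delta N$ rows and columns has norm at most $1/2$.

Call $u$ *spread* if $|u(x)|\ge\delta\|u\|$ at $\delta N$ or more sites. If neither $u_1$ nor $u_2=UD_1u_1$ were spread, the submatrix bound would give $\|u_2\|\le(\frac12+C\delta)\|u_2\|$, which is false for small $\delta$. Since $u_1$ is nonrandom, there is a nonrandom $j\in\{1,2\}$ for which $u_j$ is always spread.

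Condition on all $\psi_t$ with $t\neq j$. This fixes $u_j$ and $J_{T,j+1}$. Because $U$ is unitary, the $\psi_j(x)$ are conditionally independent, with densities proportional to

$$
\exp\Big(-\frac{|z-y(x)|^2+|\Phi(z)-y'(x)|^2}\epsilon\Big),\qquad y=U\Phi(\psi_{j-1}),\quad y'=U^*\psi_{j+1}.
$$

With probability tending to one, $\|y\|$ and $\|y'\|$ are at most $C$. There is then a set of at least $\delta N/2$ sites on which $|y|,|y'|\le C$ and $c\le|u_j|\le C$. Condition also on $\psi_j$ outside this set.

Let $\Sigma(x)$ be the conditional covariance of $D\Phi(\psi_j(x))u_j(x)$. For $u\ne0$ the function $z\mapsto D\Phi(z)u$ is continuous and nonconstant. By compactness, ${\rm tr}\,\Sigma(x)\ge c$ on the chosen set, and so $\mathbf 1\cdot[\Sigma^{1/2}]\mathbf 1\ge c$. Lemma 1, applied to $J=J_{T,j+1}U\Sigma^{1/2}$, bounds the conditional mean of $\|u_T\|^2$ from below by

$$
N^{-1}{\rm tr}\,JJ^*=2\,\mathbf 1\cdot[D_{T-1}]\cdots[D_{j+1}][\Sigma^{1/2}]\mathbf 1+o(1).\tag{24}
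$$

Entrywise, $[D_t]\ge\lambda_tSG_3(I)$, where

$$\lambda_t=\min_\beta\frac{\sum_x\|DF(\psi^\beta_t(x))\|^2_{\rm HS}}{2N\,G_3(I^\beta)}\in[c,C].$$

Using a left Perron vector of $SG_3$, we see that (24) is at least $c\rho_3^{T}\prod_{j<t<T}\lambda_t$ for large $N$, with $c$ independent of $T$.

Conditionally, $\|u_T\|$ is a convex $O(N^{-1/2})$-Lipschitz function of independent bounded vectors. By the Efron–Stein inequality its variance is $O(1/N)$. So $\|u_T\|^2$ obeys the same lower bound, with a smaller $c$, with probability tending to one. On the exceptional event $\ln\|u_T\|\ge-CT$. By Theorem 1, $\mathbb E\ln\lambda_t$ is arbitrarily close to zero for large $t$ and $N$, uniformly in $\|\psi_0\|\le M$. This proves (23). ∎

To conclude, we have followed a layered random laser with saturation and noise through its relaxation, in the limit of many modes. Every initial field of bounded power per mode ends up in the same Gaussian state, whose intensity obeys radiative transfer. The coherently reflected power is proportional to the area, with the albedo (9) and the threshold behaviour (1). For $\Delta\ge C\eta^{1/3}$ the dynamics is chaotic. We have proved only a lower bound on the Lyapunov exponent, which mean-field theory [9] suggests is sharp. The proofs use independent mixing matrices for the two directions and take $N\to\infty$ at fixed noise. Reciprocal scattering, a finite gain bandwidth, and the noiseless limit at fixed $N$ are not covered.

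---

[1] N. M. Lawandy, R. M. Balachandran, A. S. L. Gomes, and E. Sauvain, Nature **368**, 436 (1994); H. Cao *et al.*, Phys. Rev. Lett. **82**, 2278 (1999).

[2] V. S. Letokhov, Sov. Phys. JETP **26**, 835 (1968).

[3] C. W. J. Beenakker, J. C. J. Paasschens, and P. W. Brouwer, Phys. Rev. Lett. **76**, 1368 (1996).

[4] C. W. J. Beenakker, arXiv:quant-ph/9808066; Y. V. Fyodorov, arXiv:2611.21067.

[5] D. S. Wiersma and A. Lagendijk, Phys. Rev. E **54**, 4256 (1996).

[6] T. Sh. Misirpashaev and C. W. J. Beenakker, Phys. Rev. A **57**, 2041 (1998); H. E. Türeci, L. Ge, S. Rotter, and A. D. Stone, Science **320**, 643 (2008).

[7] J. Andreasen, P. Sebbah, and C. Vanneste, arXiv:1011.5902.

[8] L. Angelani, C. Conti, G. Ruocco, and F. Zamponi, Phys. Rev. B **74**, 104207 (2006).

[9] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988); L. Molgedey, J. Schuchhardt, and H. G. Schuster, Phys. Rev. Lett. **69**, 3717 (1992). For a cavity calculation of the whole Lyapunov spectrum, see D. G. Clark, arXiv:2610.12426.

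[10] A. Crisanti and H. Sompolinsky, Phys. Rev. A **36**, 4922 (1987).

[11] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995); O. Moynot and M. Samuelides, *ibid.* **123**, 41 (2002). For a review, see J. Touboul, arXiv:2610.38893.

[12] G. Ben Arous, Y. V. Fyodorov, and B. A. Khoruzhenko, Proc. Natl. Acad. Sci. USA **118**, e2023719118 (2021).

[13] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability* (Springer, 1993).

[14] H. Furstenberg and H. Kesten, Ann. Math. Statist. **31**, 457 (1960).

[15] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[16] E. S. Meckes and M. W. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013).

[17] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations* (Wiley, 1997).

[18] S. Chatterjee, Probab. Theory Relat. Fields **143**, 1 (2009).

[19] A. Rényi, Acta Math. Acad. Sci. Hungar. **9**, 215 (1958).
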